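\documentclass[11pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{{\rm E}}
\newcommand{\Ent}{{\rm Ent}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbb I}

\begin{document}

\title{Entropy bounds attained on a multivariate exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Gaussian and Poisson logarithmic Sobolev inequalities are equalities on a whole exponential family. We ask which laws on $\R^d$ with all exponential moments satisfy an inequality with this property, when the squared gradient may be replaced by any nonnegative convex function of the gradient, depending on the position. We give the answer for $X=Y+N$, where $N$ is infinitely divisible, $Y$ is independent of $N$, and $\E[e^{|Y|^q}]<\infty$ for some $q>2$. This covers all bounded random vectors. The inequality exists if and only if $Y$ is distributed as a finite or countable sum of independent vectors, each carried by a line. Otherwise every inequality of this form loses a fixed factor on some member of the family. For any law with all exponential moments, we show that there is at most one such inequality, that it is given explicitly by the Fisher information, and that it can exist only if the complex zeros of the Laplace transform form a union of hyperplanes. The symmetrised entropy meets no such obstruction. We apply the results to spherical laws, Gaussian mixtures, multinomial laws and laws on the discrete cube.
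\end{abstract}

\noindent\emph{AMS subject classifications}: Primary 60E15; Secondary 62E10, 60E10

\noindent\emph{Keywords}: Chernoff inequality; exponential family; independent components; logarithmic Sobolev inequality; Stein kernel.

\section{Introduction}

Let $g(\cdot;\theta)$ be a parametric density on $\R$, with score $\varphi=\partial_\theta\log g$ and Fisher information $\I$, and let $X\sim g(\cdot;\theta)$. The parametric Stein operators of Ley and Swan \cite{LS} trade the derivative in $\theta$ for a derivative in $x$, through a function $\tilde f$ such that $\partial_\theta g=\partial_x(\tilde fg)$. Under boundary and regularity conditions, and for a strictly monotone score, they yield
\begin{equation}\label{eq:LS}
\frac{(\E[h'(X)\tilde f(X)])^2}{\I}\le \Var[h(X)]\le \E\left[\frac{\tilde f(X)}{-\varphi'(X)}\,h'(X)^2\right].
\end{equation}
The lower bound is the Cram\'er--Rao inequality, and the upper bound extends Chernoff's Gaussian inequality \cite{Ch}. Both are attained at the score, that is, along the tangent to the family.

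For a standard Gaussian vector $X$ there is an inequality attained on the family itself. Write $\Ent[V]=\E[V\log V]-\E[V]\log\E[V]$. Chernoff's bound is the linearisation of Gross's inequality \cite{Gr}
\begin{equation}\label{eq:gross}
\Ent[e^{f(X)}]\le \tfrac12\,\E\big[|\nabla f(X)|^2e^{f(X)}\big],
\end{equation}
in which equality holds exactly when $f$ is affine \cite{Ca}. Wu's inequality \cite{Wu} is an equality on the Poisson family in the same way.

One may therefore hope to build, for any exponential family, an inequality
\begin{equation}\label{eq:goal}
\Ent[e^{f(X)}]\le\int\Lambda(x,\nabla f(x))\,e^{f(x)}\,dm(x)
\end{equation}
with equality for every $f(x)=\theta\cdot x$. The measure $m$ and the convex functions $\Lambda(x,\cdot)\ge0$ may be tailored to the target, as the weight in \eqref{eq:LS} is. With one parameter this can be done. Our subject is the case of several parameters, where the answer is quite different.

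\begin{remark}
Variance bounds give no warning of this difference. On the line, bounds attained at linear functions go back to Cacoullos \cite{Cac} and Klaassen \cite{Kl}; see \cite{Sa,ERS} for treatments based on the Stein kernel. In higher dimension Fathi \cite{Fa} obtained them from moment maps, and Cui, Tong and Zahm \cite{CTZ} showed that the optimal weights are Stein kernels. No independence is needed for these results.
\end{remark}

\begin{remark}
Inequalities of the form \eqref{eq:goal} are known as modified logarithmic Sobolev inequalities. Sufficient conditions for a prescribed $\Lambda$ are given in \cite{BR,BK}, and inequalities of Wu's type for dependent counts are proved in \cite{CW}. For suitable log-concave densities, the Pr\'ekopa--Leindler inequality gives bounds attained on the location family \cite{BL,Ge}. The rigidity found below is thus specific to exponential families. Equality cases of other entropy inequalities are known to force independence \cite{CC,Co}. There the inequality is fixed in advance, whereas here it is the unknown.
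\end{remark}

Our main result is Theorem \ref{th:main}. Let $X=Y+N$ have all exponential moments, with $Y$ and $N$ independent, $N$ infinitely divisible, and $\E[e^{|Y|^q}]<\infty$ for some $q>2$. Then an inequality \eqref{eq:goal} attained on the whole family exists if and only if $Y$ is distributed as a sum of independent vectors carried by lines. The same condition is necessary if one asks only for equality up to an arbitrarily small error, and only for $\theta$ in a fixed neighbourhood of $0$.

Section \ref{sec:exact} contains the constructions, which combine classical tools. The main contribution is the converse, in Section \ref{sec:char}. We solve the equality conditions for $\Lambda$ and find that the solution has a singularity wherever the complex zero set of the Laplace transform is curved. We then recover independent components from a flat zero set. Examples follow the statements, and the longer proofs are collected in Section \ref{sec:proofs}.

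\section{Exact entropy bounds}\label{sec:exact}

Throughout, $X$ is a random vector in $\R^d$ whose Laplace transform $Z(\eta)=\E[e^{\eta\cdot X}]$ is finite for all $\eta\in\R^d$. Then $Z$ is entire on $\C^d$, where the dot denotes the bilinear product. On $\R^d$ we put $\psi=\log Z$. The exponential family of $X$ consists of the laws with density $e^{\theta\cdot x-\psi(\theta)}$ with respect to the law of $X$. We write $\E_\theta$ for the corresponding expectations and $\I(\theta)=\nabla^2\psi(\theta)$ for the Fisher information. Let $\F$ be the class of $C^1$ functions on $\R^d$ with bounded gradient, and let $\ell_\theta(x)=\theta\cdot x$.

\begin{definition}\label{def:energy}
An \emph{energy} is a functional on $\F$ of the form
\[
J(f)=\int_\Omega\Lambda\big(\omega,\nabla f(x_\omega)\big)\,e^{f(x_\omega)}\,dm(\omega).
\]
Here $(\Omega,m)$ is a $\sigma$-finite measure space, the maps $\omega\mapsto x_\omega\in\R^d$ and $\Lambda:\Omega\times\R^d\to[0,\infty]$ are measurable, and each $\Lambda(\omega,\cdot)$ is convex and vanishes at $0$.
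\begin{enumerate}[(i)]
\item $J$ is an \emph{entropy bound} for $X$ if $\Ent[e^{f(X)}]\le J(f)$ for all $f\in\F$.
\item An entropy bound is \emph{exact} if $J(\ell_\theta)=\Ent[e^{\theta\cdot X}]$ for all $\theta\in\R^d$.
\item A sequence $(J_n)$ of entropy bounds is \emph{asymptotically exact} if, for some $r>0$, we have $J_n(\ell_\theta)\to\Ent[e^{\theta\cdot X}]$ whenever $|\theta|\le r$.
\end{enumerate}
\end{definition}

The auxiliary space $\Omega$ makes countable sums and mixtures of energies into energies. It also covers exponential families with a smooth sufficient statistic $T$ on a manifold: one takes $x_\omega=T(\omega)$ and restricts a given inequality to the functions $f\circ T$.

Extending a term of \cite{KLR} to countable sums, we say that $Y$ has a \emph{linear structure} if it has the law of $c+\sum_jU_j\xi_j$. Here $c,\xi_j\in\R^d$ are deterministic, the $U_j$ are independent real random variables, and the sum is finite or converges almost surely. The number of directions $\xi_j$ may exceed $d$.

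\begin{theorem}[Existence]\label{th:exist}
Let $X=Y+N$, where $Y$ has a linear structure and $N$ is infinitely divisible and independent of $Y$. Then $X$ has an exact entropy bound.
\end{theorem}

The proof, given in Section \ref{sec:proofs}, tensorises the two building blocks below.

\subsection{One-parameter families}

Let $U$ be real, with $\kappa(s)=\log\E[e^{sU}]$ finite on $\R$, and let $G(x;s)$ be the distribution functions of its exponential family. With $U'$ an independent copy of $U$, set
\begin{equation}\label{eq:k}
k(x,s)=-e^{\kappa(s)-sx}\,\partial_sG(x;s)
=\E\big[(U-U')\,e^{s(U+U'-x)-\kappa(s)}\,\ind_{\{U'\le x<U\}}\big]\ge0 .
\end{equation}
The second expression follows from $-\partial_sG=\E[(U-U')e^{s(U+U')-2\kappa(s)}\ind_{\{U>x\}}]$, in which the event $\{U>x,\,U'>x\}$ contributes zero by antisymmetry. If $U$ has a density $g$, then $k(x,s)=-g(x)\tilde f(x;s)$, with $\tilde f$ the exchanging function of \cite{LS}.

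\begin{proposition}\label{pr:one}
The energy
\[
J_U(f)=\int_\R e^{f(x)}\int_0^{f'(x)}\big(f'(x)-s\big)\,k(x,s)\,ds\,dx
\]
is an exact entropy bound for $U$.
\end{proposition}

For the standard Gaussian law, $k(\cdot,s)$ is the Gaussian density for every $s$, and we recover \eqref{eq:gross}. In general, taking $f=\varepsilon h$ with $\varepsilon\to0$ gives the upper bound of \eqref{eq:LS} for this family. We use the proposition only as a tool. Its proof compares distribution functions, in the spirit of the transport arguments of \cite{CE,BK}.

\subsection{Jump energies}

Call $b\in C^2(\R)$ \emph{admissible} if $b(0)=b'(0)=0$ and $b''\ge b'$. The last condition says that $w\mapsto b(\log w)$ is convex. A \emph{jump energy} is a functional
\[
\int_\Omega e^{f(x_\omega)}\,b_\omega\big(f(y_\omega)-f(x_\omega)\big)\,dm(\omega),
\]
where $m$ is $\sigma$-finite, and the points $x_\omega,y_\omega$ and the admissible functions $b_\omega$ depend measurably on $\omega$. The choices $b(w)=(e^{w/2}-1)^2$ and $b(w)=w(e^w-1)$ give the two usual Dirichlet forms in logarithmic Sobolev inequalities for reversible Markov chains. Wu's inequality uses $b(w)=we^w-e^w+1$.

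\begin{proposition}\label{pr:jump}
Every jump energy is bounded above on $\F$ by an energy that takes the same value at each $\ell_\theta$.
\end{proposition}

\begin{proof}
Put $\beta=b''-b'\ge0$, so that $b(w)=\int_0^w(e^{w-s}-1)\beta(s)\,ds$. Define
\[
\lambda_b(t,p)=\int_0^p(p-s)e^{-ts}\beta(s)\,ds=\max_{w\in\R}\int_0^w(p-s)e^{-ts}\beta(s)\,ds .
\]
This is nonnegative and convex in $p$, and it vanishes at $p=0$. For $\gamma\in C^1[0,1]$ and $w=\gamma(1)-\gamma(0)$,
\[
\int_0^1\lambda_b(t,\gamma'(t))e^{\gamma(t)}dt\ge\int_0^w\!\!\int_0^1\partial_t\big(e^{\gamma(t)-ts}\big)dt\,\beta(s)\,ds=e^{\gamma(0)}b(w),
\]
with equality if $\gamma$ is affine. Apply this to $\gamma(t)=f(x_\omega+t(y_\omega-x_\omega))$ and integrate in $\omega$.
\end{proof}

Consequently, all the impossibility results below also hold for jump energies, and for sums of an energy and a jump energy.

The proposition also disposes of the symmetrised entropy. When $\E[e^{f(X)}]=1$, the quantity ${\rm Cov}[f(X),e^{f(X)}]$ is the sum of the two relative entropies between the law of $X$ and its reweighting by $e^f$. It equals the jump energy $\frac12\E[e^{f(X)}b(f(X')-f(X))]$, with $b(w)=w(e^w-1)$ and $X'$ an independent copy of $X$.

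\begin{corollary}\label{co:sym}
For every $X$ there is an energy $J$ such that ${\rm Cov}[f(X),e^{f(X)}]\le J(f)$ on $\F$, with equality at each $\ell_\theta$.
\end{corollary}

\section{Which families have an exact bound}\label{sec:char}

We first state what exactness implies for an arbitrary $X$ with all exponential moments. Let
\[
\bar\I(\eta,\theta)=\int_0^1\I\big(\eta+t(\theta-\eta)\big)\,dt
\]
be the average of the Fisher information over the segment $[\eta,\theta]$.

\begin{theorem}[Uniqueness and flatness]\label{th:flat}
\mbox{}
\begin{enumerate}[(1)]
\item $X$ has at most one exact entropy bound $J$, as a functional on $\F$. If it exists, then for all $\eta,\theta\in\R^d$,
\begin{equation}\label{eq:formula}
\int_\Omega\Lambda(\omega,\theta)\,e^{\eta\cdot x_\omega}\,dm(\omega)=Z(\eta)\int_0^1(1-s)\,\theta^T\bar\I(\eta,s\theta)\,\theta\,ds .
\end{equation}
\item If $X$ has an asymptotically exact sequence of entropy bounds, then $\{\eta\in\C^d:Z(\eta)=0\}$ is a (possibly empty) union of complex affine hyperplanes.
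\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that $x_\omega=\omega$, that $m$ is the law of $X$, and that \eqref{eq:formula} may be differentiated twice under the integral. Then $\tau_\theta=\nabla^2_\theta\Lambda(\cdot,\theta)$ satisfies $\E_\eta[\tau_\theta(X)]=\bar\I(\eta,\theta)$. Multiplying by $\eta-\theta$ gives the Stein identity
\[
\E_\theta[\tau_\theta(X)\nabla h(X)]=\E_\theta[(X-\nabla\psi(\theta))h(X)]
\]
for exponential $h$. So an exact bound selects one of the many multivariate Stein kernels, namely the unbiased estimator of the averaged Fisher information.
\end{remark}

The next theorem turns the analytic condition into a probabilistic one.

\begin{theorem}[Factorisation]\label{th:factor}
Suppose that $\E[e^{|Y|^q}]<\infty$ for some $q>2$. If the complex zero set of the Laplace transform of $Y$ is a union of hyperplanes, then $Y$ has a linear structure.
\end{theorem}

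Canonical products for entire functions with hyperplane zeros are classical \cite{Gru}, as is the use of the inequality $|Z(\eta)|\le Z({\rm Re}\,\eta)$ in decomposition problems \cite{LO}. What has to be shown here is that the factor attached to each direction is the transform of a positive measure.

\begin{theorem}[Characterisation]\label{th:main}
Let $X=Y+N$ have all exponential moments, where $Y$ and $N$ are independent, $N$ is infinitely divisible (possibly zero), and $\E[e^{|Y|^q}]<\infty$ for some $q>2$. The following are equivalent.
\begin{enumerate}[(i)]
\item $X$ has an exact entropy bound.
\item $X$ has an asymptotically exact sequence of entropy bounds.
\item The complex zero set of $Z$ is a union of hyperplanes.
\item $Y$ has a linear structure.
\end{enumerate}
If they fail, then for each $r>0$ there is $\delta>0$ such that every entropy bound $J$ for $X$ satisfies $J(\ell_\theta)>(1+\delta)\Ent[e^{\theta\cdot X}]$ for some $|\theta|\le r$.
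\end{theorem}

\begin{proof}
Clearly (i) implies (ii), and (ii) implies (iii) by Theorem \ref{th:flat}. By the L\'evy--Khintchine formula, the Laplace transform of $N$ is the exponential of an entire function \cite[Theorem 25.17]{Sato}. Hence the transforms of $X$ and $Y$ have the same zeros, and (iii) implies (iv) by Theorem \ref{th:factor}. Theorem \ref{th:exist} shows that (iv) implies (i). The last assertion follows from the negation of (ii).
\end{proof}

The tail condition in Theorem \ref{th:factor} has the best possible exponent.

\begin{proposition}\label{pr:sharp}
There is a random vector $Y$ in $\R^2$ with $\E[e^{|Y|^2}]<\infty$ which has no linear structure, although the zero set of its Laplace transform is a union of six complex lines.
\end{proposition}

We do not know whether this vector has an exact entropy bound. Outside the class covered by Theorem \ref{th:main}, we have the sufficient condition of Theorem \ref{th:exist} and the necessary condition of Theorem \ref{th:flat}, but no characterisation.

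\subsection{The continuous case}

For spherical laws a much weaker tail condition is enough.

\begin{corollary}\label{co:sphere}
Let $d\ge2$, and let $X$ be rotation invariant with $\E[e^{|X|^q}]<\infty$ for some $q>1$. Then $X$ has an exact entropy bound if and only if it is Gaussian (possibly zero).
\end{corollary}

\begin{proof}
Gaussian vectors are covered by Theorem \ref{th:exist}. Conversely, write $Z(\eta)=F(\eta\cdot\eta)$ with $F$ entire and $F(0)=1$. If $F(a)=0$, the irreducible quadric $\{\eta\cdot\eta=a\}$ is a component of the zero set of $Z$, which Theorem \ref{th:flat} forbids. So $Z$ has no zeros. It has finite order by the tail condition, and hence the first coordinate of $X$ is Gaussian by the theorems of Hadamard and Marcinkiewicz \cite{LO}. Rotation invariance concludes the proof.
\end{proof}

Thus, in dimension $d\ge2$, the uniform law on a ball has no exact bound. Neither have the von Mises--Fisher family and the densities proportional to $e^{-|x|^\alpha}$ with $\alpha>1$, $\alpha\ne2$. Some tail condition is needed in the corollary: the compound Poisson law with jumps uniform on the unit sphere has an exact bound, by Theorem \ref{th:exist}.

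Next take a Gaussian mixture with common covariance and bounded mixing law. By Theorem \ref{th:main} it has an exact bound if and only if the mixing law has a linear structure, however large the covariance. A mixture of two components always has one. A mixture of three components with non-collinear means never does, since a linear structure with two non-parallel, non-degenerate terms has at least four points in its support.

\subsection{The discrete case}

\begin{corollary}\label{co:cube}
A law charging every point of $\{0,1\}^d$ has an exact entropy bound if and only if its coordinates are independent.
\end{corollary}

\begin{proof}
By Theorem \ref{th:main} it suffices to show that a linear structure with non-degenerate terms forces independence. A sum of two independent non-degenerate real variables has at least three points in its support. So each coordinate involves exactly one term. Two coordinates involving the same term would be affine functions of each other, which is excluded.
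\end{proof}

In particular, take an Ising model with some nonzero interaction. No logarithmic Sobolev inequality given by a jump energy, whatever its rates and range, is attained at all external fields.

Finally, take the multinomial law with $d+1$ cells of positive probability. Its transform has the same zeros as that of a single trial. A single trial takes $d+1$ values, while a linear structure that spans $\R^d$ has at least $2^d$ points in its support. So the binomial law has an exact bound, and no multinomial law with three or more cells has one.

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition \ref{pr:one}]
Suppose first that $U$ takes values $x_1<\dots<x_n$, with $n\ge2$ (for $n=1$ both sides vanish). Let $g_i(s)$ be the mass of $x_i$ at parameter $s$, and let $G_i=g_1+\dots+g_i$. For $0<i<n$, the function $G_i$ decreases from $1$ to $0$ on $\R$, while $G_0\equiv0$ and $G_n\equiv1$.

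Normalise $f$ so that $\E[e^{f(U)}]=1$. Put $\rho_i=e^{f(x_i)}g_i(0)$ and $F_i=\rho_1+\dots+\rho_i$. For $0<i<n$ choose $s_i$ with $G_i(s_i)=F_i$, and set $s_0=s_1$ and $s_n=s_{n-1}$. Since $k\ge0$, on $(x_i,x_{i+1})$ we have
\[
e^{f}\int_0^{f'}(f'-s)k\,ds\ge e^{f}\int_0^{s_i}(f'-s)k\,ds=-\int_0^{s_i}\partial_x\big(e^{f(x)-sx+\kappa(s)}\big)\,G_i'(s)\,ds .
\]
Note that $e^{f(x_i)-sx_i+\kappa(s)}=\rho_i/g_i(s)$. Integrating in $x$ and summing gives $J_U(f)\ge\sum_i\rho_iB_i$, where
\[
B_i=\int_0^{s_i}\frac{G_i'}{g_i}\,ds-\int_0^{s_{i-1}}\frac{G_{i-1}'}{g_i}\,ds
=\log\frac{g_i(s_{i-1})}{g_i(0)}+\int_{s_{i-1}}^{s_i}\frac{G_i'(s)}{G_i(s)-G_{i-1}(s)}\,ds .
\]
We have $G_{i-1}(s)\le F_{i-1}$ for $s\ge s_{i-1}$, and the reverse for $s\le s_{i-1}$. Also $G_i'\le0$, and $G_i>F_{i-1}$ between $s_{i-1}$ and $s_i$. Whatever the order of the endpoints, the last integral is therefore at least
\[
\int_{s_{i-1}}^{s_i}\frac{G_i'(s)}{G_i(s)-F_{i-1}}\,ds=\log\frac{\rho_i}{g_i(s_{i-1})} .
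\]
Hence $J_U(f)\ge\sum_i\rho_i\log(\rho_i/g_i(0))=\Ent[e^{f(U)}]$. If $f'\equiv\theta$, then every $s_i$ equals $\theta$ and each step is an equality.

For general $U$, choose finitely valued functions $U_n$ of $U$ with $U_n\to U$ and $|U_n|\le|U|$. By \eqref{eq:k},
\[
J_U(f)=\E\left[(U-U')_+\int_{U'}^Ue^{f(x)}\int_0^{f'(x)}(f'(x)-s)\,e^{s(U+U'-x)-\kappa(s)}\,ds\,dx\right].
\]
Since $f'$ is bounded, the corresponding random variables for $U_n$ are dominated by $Ce^{C(|U|+|U'|)}$. So $J_{U_n}(f)\to J_U(f)$, and the entropies converge as well. The inequality and the equalities pass to the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exist}]
Split $N$ into a Gaussian vector, which has a linear structure, and an independent infinitely divisible vector $N'$ with L\'evy measure $\Pi$ and no Gaussian part. Wu's inequality \cite{Wu}, applied to the Poisson random measure that generates $N'$, states that
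\[
\Ent[e^{f(N')}]\le\E\int e^{f(N')}\,b\big(f(N'+z)-f(N')\big)\,\Pi(dz),\qquad b(w)=we^w-e^w+1 .
\]
For $f=\ell_\theta$ both sides equal $\E[e^{\theta\cdot N'}]\int b(\theta\cdot z)\Pi(dz)$, by the L\'evy--Khintchine formula. So $N'$ has an exact bound, by Proposition \ref{pr:jump}. A vector $U\xi$ has the exact bound $J_U(t\mapsto f(t\xi))$, and a constant has the exact bound $0$.

We may thus assume that $X=\sum_jV_j$ almost surely, with independent $V_j$ having exact bounds $J_j$. (Independent summands of $X$ inherit its exponential moments.) Define the energy
\[
J(f)=\sum_j\E\big[J_j\big(f(X-V_j+\cdot\,)\big)\big].
\]
Let $\Ent_j$ denote the entropy in the variable $V_j$ alone, and put $Q_n=\E[e^{f(X)}\mid V_1,\dots,V_n]$. The tensorisation of entropy \cite[Proposition 5.6]{Le}, followed by the convexity of entropy, gives
\[
\Ent[Q_n]\le\sum_{j\le n}\E\,\Ent_j[Q_n]\le\sum_{j\le n}\E\,\Ent_j[e^{f(X)}]\le J(f).
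\]
Martingale convergence and Fatou's lemma show that $J$ is an entropy bound.

The quantity $D(V)=\Ent[e^{\theta\cdot V}]/\E[e^{\theta\cdot V}]$ is nonnegative and additive over finite independent sums. Hence $J(\ell_\theta)=Z(\theta)\sum_jD(V_j)\le Z(\theta)D(X)=\Ent[e^{\theta\cdot X}]$, and $J$ is exact.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:flat}]
Let $(J_n)$ be asymptotically exact on $\{|\theta|\le r\}$, with data $\Lambda_n$ and $m_n$. We write $x$ for $x_\omega$ and $\Lambda_n(p)$ for $\Lambda_n(\omega,p)$. Constants $C$ depend only on $r$ and the law of $X$, and constants $C_t$ also on $t>0$.

\smallskip
\emph{Step 1: moments of the energies.} Fix a unit vector $v$, a number $0<s\le r$ and an integer $L\ge1$. Put $V=v\cdot X$ and $u=e^{sv\cdot x}$. Choose $\Phi\in C^1(0,\infty)$ such that $\Phi(w)=w$ on $[e^{-sL},e^{sL}]$, $\Phi'=0$ outside $[e^{-s(L+1)},e^{s(L+1)}]$, and $\Phi'$ is monotone on each of the two remaining intervals. Then $0\le\Phi'\le1$, the value $\Phi(w)$ lies between $1$ and $w$, and $w\Phi'(w)\le\Phi(w)$.

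The function $f=\log\Phi(u)$ belongs to $\F$, and its gradient is $sv$ times $u\Phi'(u)/\Phi(u)\in[0,1]$. By convexity and $\Lambda_n(0)=0$,
\[
\Ent[\Phi(e^{sV})]\le J_n(f)\le\int\Lambda_n(sv)\,u\,\Phi'(u)\,dm_n .
\]
Subtract this from $\int\Lambda_n(sv)\,u\,dm_n$, which tends to $\Ent[e^{sV}]\le Cs^2$. The variational formula for entropy gives $\Ent[\Phi(e^{sV})]\ge\E[\Phi(e^{sV})(sV-\psi(sv))]$. Therefore
\begin{align*}
\limsup_n\int_{|v\cdot x|\ge L+1}\Lambda_n(sv)\,u\,dm_n
&\le\E\big[(e^{sV}-\Phi(e^{sV}))(sV-\psi(sv))\big]\\
&\le s^2\,\E\big[|V|e^{r|V|}(|V|+C)\ind_{\{|V|>L\}}\big]\le C_ts^2e^{-tL}
\end{align*}
for every $t>0$. Since $u\ge e^{-r|v\cdot x|}$, summing over $L\le R$ yields
\begin{equation}\label{eq:dir}
\limsup_n\int_{|x|\le R}\Lambda_n(sv)\,e^{t|v\cdot x|}\,dm_n\le C_ts^2\qquad\text{for all }t,R>0 .
\end{equation}

Now fix unit vectors $v_1,\dots,v_{2d-1}$, any $d$ of which are linearly independent. There is $c\in(0,1]$ such that, for any $d$ of them, the convex hull of the $\pm v_i$ contains the ball of radius $c$. For each $x$, at most $d-1$ indices then satisfy $|v_i\cdot x|<c|x|$, so at least $d$ indices satisfy $|v_i\cdot x|\ge c|x|$. By convexity,
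\[
\sup_{|p|\le cs}\Lambda_n(p)\le M_{n,s}:=\sum_i\big(\Lambda_n(sv_i)+\Lambda_n(-sv_i)\big)\ind_{\{|v_i\cdot x|\ge c|x|\}},
\]
and \eqref{eq:dir} gives
\begin{equation}\label{eq:mom}
\limsup_n\int_{|x|\le R}M_{n,s}\,e^{t|x|}\,dm_n\le C_ts^2\qquad\text{for all }t,R>0 .
\end{equation}

\smallskip
\emph{Step 2: a limiting energy.} Let $B$ be the open ball of radius $cr/2$ about $0$. Let $\nu_n$ and $\lambda_n^p$, for $p\in B$, be the images of $M_{n,r}\,m_n$ and $\Lambda_n(p)\,m_n$ under $\omega\mapsto x_\omega$. A convex function with values in $[0,M]$ on the ball of radius $cr$ is $CM$-Lipschitz on $B$. Hence $p\mapsto\lambda_n^p$ is convex, and
\[
0\le\lambda_n^p\le\nu_n,\qquad|\lambda_n^p-\lambda_n^{p'}|\le C|p-p'|\,\nu_n .
\]
By \eqref{eq:mom} we may pass to a subsequence along which $\nu_n$ converges vaguely to some $\nu$, and $\lambda_n^p$ converges vaguely for all rational $p\in B$. The inequalities persist in the limit.

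Take the densities of the limits with respect to $\nu$, discard one null set, and extend by continuity in $p$. We obtain $\Lambda:\R^d\times B\to[0,1]$, convex and $C$-Lipschitz in $p$, such that $\lambda_n^p\to\Lambda(\cdot,p)\nu$ vaguely for every $p\in B$. By \eqref{eq:mom},
\begin{equation}\label{eq:mom2}
\int e^{t|x|}\,d\nu<\infty,\qquad\int\Lambda(x,p)\,e^{t|x|}\,d\nu\le C_t|p|^2 .
\end{equation}
A fine partition of unity and the Lipschitz bound show that
\begin{equation}\label{eq:conv}
\int\Lambda_n(P(x))\,\phi(x)\,dm_n\to\int\Lambda(x,P(x))\,\phi(x)\,d\nu
\end{equation}
for all continuous $P:\R^d\to B$ and $\phi\in C_c(\R^d)$. When $\nabla f$ takes values in $B$, put $J_\infty(f)=\int\Lambda(x,\nabla f)e^f\,d\nu$.

\smallskip
\emph{Step 3: the first variation.} Let $\theta\in B$ and $h\in C_c^1(\R^d)$. The integrands of $J_n(\ell_\theta+\varepsilon h)$ and $J_n(\ell_\theta)$ agree off the support of $h$. For small $|\varepsilon|$, \eqref{eq:conv} therefore gives
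\[
J_\infty(\ell_\theta+\varepsilon h)-J_\infty(\ell_\theta)=\lim_n\big(J_n(\ell_\theta+\varepsilon h)-J_n(\ell_\theta)\big)\ge\Ent[e^{\theta\cdot X+\varepsilon h(X)}]-\Ent[e^{\theta\cdot X}].
\]
Call $\theta$ \emph{regular} if $\Lambda(x,\cdot)$ is differentiable at $\theta$ for $\nu$-almost every $x$. By Fubini's theorem, almost every $\theta\in B$ is regular. For regular $\theta$, both sides above vanish at $\varepsilon=0$ and are differentiable there, so their derivatives agree:
\[
\int\big(h\,\Lambda(x,\theta)+\nabla h\cdot\nabla_p\Lambda(x,\theta)\big)e^{\theta\cdot x}\,d\nu=\E\big[h(X)(\theta\cdot X-\psi(\theta))e^{\theta\cdot X}\big].
\]
By cutoffs and \eqref{eq:mom2}, this extends to $h(x)=e^{(\eta-\theta)\cdot x}$ for every $\eta\in\R^d$. With $A(\eta,\theta)=\int\Lambda(x,\theta)e^{\eta\cdot x}d\nu$, it reads
\begin{equation}\label{eq:euler}
A(\eta,\theta)+(\eta-\theta)\cdot\nabla_\theta A(\eta,\theta)=Z(\eta)\big(\theta\cdot\nabla\psi(\eta)-\psi(\theta)\big).
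\end{equation}

\smallskip
\emph{Step 4: solving \eqref{eq:euler}.} Fix a regular $\eta\in B$ and put
\[
a(\theta)=\eta\cdot\nabla\psi(\eta)-\psi(\eta)+\int_0^1\frac{\psi(\eta+t(\theta-\eta))-\psi(\eta)-t(\theta-\eta)\cdot\nabla\psi(\eta)}{t^2}\,dt .
\]
This function is smooth, with $\nabla^2a(\theta)=\bar\I(\eta,\theta)$. An integration by parts in $t$ gives
\[
a(\theta)+(\eta-\theta)\cdot\nabla a(\theta)=\theta\cdot\nabla\psi(\eta)-\psi(\theta).
\]
So the Lipschitz function $H=A(\eta,\cdot)/Z(\eta)-a$ satisfies $H(\theta)=(\theta-\eta)\cdot\nabla H(\theta)$ almost everywhere in $B$. It follows that $H(\eta+tv)/t$ is constant in $t>0$, for almost every direction $v$ and hence, by continuity, for every $v$. As $H$ is differentiable at $\eta$, it is affine.

Thus $A(\eta,\cdot)$ is smooth on $B$, with Hessian $Z(\eta)\bar\I(\eta,\cdot)$. It is nonnegative and vanishes at $0$, so its gradient vanishes at $0$. Taylor's formula gives
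\begin{equation}\label{eq:A}
A(\eta,\theta)=Z(\eta)\int_0^1(1-s)\,\theta^T\bar\I(\eta,s\theta)\,\theta\,ds\qquad(\theta\in B).
\end{equation}
Both sides are real analytic in $\eta$, so \eqref{eq:A} holds for all $\eta\in\R^d$.

We can now prove (1). If $J$ is exact, apply the above to the constant sequence $J_n=J$, with $r$ arbitrarily large. Then \eqref{eq:A} is \eqref{eq:formula}. By uniqueness of Laplace transforms, it determines the image of $\Lambda(\cdot,p)m$ under $\omega\mapsto x_\omega$ for every $p$. These measures determine $J(f)$: approximate $\nabla f$ uniformly by finitely valued Borel maps, and use the Lipschitz bound together with \eqref{eq:mom2}.

\smallskip
\emph{Step 5: residues.} Let $v$ be a unit vector. By \eqref{eq:mom2}, the functions $2s^{-2}A(\cdot,sv)$ are entire, and locally bounded on $\C^d$ uniformly in small $s>0$. By \eqref{eq:A} they converge on $\R^d$, as $s\to0$, to $Z(\eta)\,v^T\bar\I(\eta,0)v$. Montel's theorem and polarisation show that
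\[
K(\eta)=Z(\eta)\int_0^1\nabla^2\psi(t\eta)\,dt
\]
extends to an entire matrix-valued function.

Let $\Psi=(Z\nabla^2Z-\nabla Z\nabla Z^T)/Z^2$ be the meromorphic extension of $\nabla^2\psi$. For real $t$ and $\eta$ we have
\[
\frac{d}{dt}\left(\frac{tK(t\eta)}{Z(t\eta)}\right)=\Psi(t\eta).
\]
After multiplication by $Z(t\eta)^2$ this is an identity between entire functions of $(t,\eta)$, so it holds for complex values too. Since $Z(0)=1$, we conclude that, for every $\eta\in\C^d$, the function $t\mapsto\Psi(t\eta)$ is the derivative of a meromorphic function. \emph{All its residues therefore vanish.}

\smallskip
\emph{Step 6: the residues measure curvature.} We use basic facts on analytic sets, for which see \cite{Chi}. Let $\mathcal C$ be an irreducible component of $\{Z=0\}$, and take a point of $\mathcal C$ at which $\{Z=0\}$ is smooth. After permuting coordinates, near this point we have
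\[
Z=w^ke^{\phi},\qquad w(\zeta)=\zeta_d-\gamma(\zeta_1,\dots,\zeta_{d-1}),
\]
with $k\ge1$ and $\gamma,\phi$ holomorphic.

The function $\zeta\cdot\nabla w(\zeta)$ does not vanish identically on $\{w=0\}$. Otherwise the radial field would be tangent to this hypersurface. We would get $Z(t\zeta)=0$ for $t$ near $1$, hence for all $t$, contradicting $Z(0)=1$. We may therefore work on a nonempty open piece of $\{w=0\}$ on which $\zeta\cdot\nabla w(\zeta)\ne0$.

Take $\zeta$ in this piece and $v\in\C^d$ with $v\cdot\nabla w(\zeta)=0$. Near $t=1$,
\[
v^T\Psi(t\zeta)v=k\,\frac{v^T\nabla^2w(t\zeta)v}{w(t\zeta)}-k\left(\frac{v\cdot\nabla w(t\zeta)}{w(t\zeta)}\right)^2+v^T\nabla^2\phi(t\zeta)v .
\]
Here $w(t\zeta)$ has a simple zero at $t=1$, and $v\cdot\nabla w(t\zeta)$ vanishes there. The last two terms are thus holomorphic, and the residue at $t=1$ is
\[
k\,\frac{v^T\nabla^2w(\zeta)v}{\zeta\cdot\nabla w(\zeta)} .
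\]
By Step 5 it is zero. The first $d-1$ coordinates of $v$ are arbitrary, so $\nabla^2\gamma=0$ on an open set. Hence $\mathcal C$ shares an open piece with a hyperplane. Being irreducible, it equals that hyperplane. This proves (2).
\end{proof}

For the factorisation we need to know that few zeros lie close to the real axis. Put $\chi(z)=\min(1,|z|^{-2})$.

\begin{lemma}\label{le:zeros}
Let $V$ be real, and suppose that $F(z)=\E[e^{zV}]$ satisfies $|F(z)|\le Ce^{|z|^\rho}$ with $1<\rho<2$. Then its zeros $z_k$, counted with multiplicity, satisfy
\[
\sum_k\frac1{(1+|z_k|)(1+|{\rm Im}\,z_k|)}<\infty .
\]
\end{lemma}

\begin{proof}
The function $\kappa=\log F$ is convex on $\R$, so $|\kappa'(u)|\le C(1+|u|)^{\rho-1}$. For real $s$, let $n(s,R)$ count the zeros with $|z_k-s|\le R$. Jensen's formula, the bound $|F(z)|\le F({\rm Re}\,z)$ and convexity give
\begin{align*}
n(s,R)\log2&\le\frac1{2\pi}\int_0^{2\pi}\kappa(s+2R\cos\alpha)\,d\alpha-\kappa(s)\\
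&\le\frac{\kappa(s+2R)+\kappa(s-2R)}2-\kappa(s)\le R\int_{s-2R}^{s+2R}\kappa''(u)\,du .
\end{align*}
Consequently
\[
\sum_k\chi(z_k-s)=2\int_1^\infty\frac{n(s,R)}{R^3}\,dR\le C\int_\R\frac{\kappa''(u)}{1+|u-s|}\,du .
\]
Integrating in $s$, we obtain
\[
\sum_k\int_\R\frac{\chi(z_k-s)}{1+|s|}\,ds\le C\int_\R\kappa''(u)\frac{\log(2+|u|)}{1+|u|}\,du\le C\sum_{j\ge0}(j+1)2^{j(\rho-2)}<\infty .
\]
Let $y_k=1+|{\rm Im}\,z_k|$. On the interval $|s-{\rm Re}\,z_k|\le y_k$ we have $\chi(z_k-s)\ge(2y_k)^{-2}$ and $1+|s|\le2(1+|z_k|)$. So the $k$th integral on the left is at least $1/(4y_k(1+|z_k|))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:factor}]
We may assume that $d\ge2$ and $\E[Y]=0$. In this proof $Z$ and $\psi$ refer to $Y$. Young's inequality gives $|Z(\eta)|\le Ce^{|\eta|^\rho}$, with $\rho=q/(q-1)\in(1,2)$.

Consider a hyperplane $\{\alpha\cdot\eta=a\}$ of zeros. If ${\rm Re}\,\alpha$ and ${\rm Im}\,\alpha$ were linearly independent, it would meet $\R^d$, where $Z>0$. So its normal can be taken real. The hyperplanes of zeros are the irreducible components of the zero set, and there are at most countably many. We list them as
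\[
\{\eta:\zeta_k\cdot\eta=a_k\},\qquad\zeta_k\in\R^d,\quad|\zeta_k|=1,\quad a_k\in\C\setminus\R,
\]
repeating each according to the order of vanishing of $Z$ along it. We choose signs so that parallel normals are equal. Since $Z(0)=1$, we have $\inf_k|a_k|>0$.

\smallskip
\emph{Step 1: a product formula.} Each $\zeta_k$ has a coordinate with $|\zeta_{k,i}|\ge d^{-1/2}$. Then $a_k/\zeta_{k,i}$ is a zero of the transform of $Y_i$. Multiplicities are respected, because $Z$ is divisible by any finite product of the listed factors $\zeta_k\cdot\eta-a_k$. Lemma \ref{le:zeros}, applied to the $d$ coordinates of $Y$, gives
\begin{equation}\label{eq:sum}
\sum_k\frac1{|a_k|(1+|{\rm Im}\,a_k|)}<\infty,\qquad\text{and hence}\qquad\sum_k\frac1{|a_k|^2}<\infty .
\end{equation}

Let $W(z)=(1-z)e^z$, so that $|\log W(z)|\le|z|^2$ for $|z|\le1/2$. The product $P(\eta)=\prod_kW(\zeta_k\cdot\eta/a_k)$ converges locally uniformly, and $Z/P$ is entire without zeros. For fixed $\eta\in\C^d$, the function $t\mapsto Z(t\eta)$ has order less than $2$. Hadamard's theorem gives $Z(t\eta)=e^{\beta t}P(t\eta)$ for some $\beta\in\C$. Since $\nabla Z(0)=\nabla P(0)=0$, we have $\beta=0$. Thus $Z=P$, that is,
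\begin{equation}\label{eq:prod}
Z(\eta)=\prod_\xi P_\xi(\xi\cdot\eta),\qquad P_\xi(z)=\prod_{k:\,\zeta_k=\xi}W(z/a_k),
\end{equation}
where $\xi$ runs over the distinct normals.

\smallskip
\emph{Step 2: isolating one direction.} Fix $\xi$. The space $\xi^\perp\subset\R^d$ is not a countable union of proper subspaces. So there is $v\in\xi^\perp$ such that $\varepsilon_k=\zeta_k\cdot v\ne0$ whenever $\zeta_k\ne\xi$. For real $t$, take the member of the exponential family with parameter $tv$, and centre it. Computing factor by factor, we find that its Laplace transform is
\begin{equation}\label{eq:tilt}
\frac{Z(tv+\eta)}{Z(tv)}\,e^{-\eta\cdot\nabla\psi(tv)}=P_\xi(\xi\cdot\eta)\prod_{k:\,\zeta_k\ne\xi}W\left(\frac{\zeta_k\cdot\eta}{a_k-t\varepsilon_k}\right).
\end{equation}

We show that the last product tends to $1$ along some sequence of values of $t$. For $T\ge e$ and $\zeta_k\ne\xi$, put
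\[
I_k(T)=\frac1{\log T}\int_1^T\chi(a_k-t\varepsilon_k)\,\frac{dt}t .
\]
Since $\varepsilon_k\ne0$, we have $I_k(T)\to0$ as $T\to\infty$. Split the integral according to whether $|t\varepsilon_k|\le|a_k|/2$, and substitute $s=t\varepsilon_k$ in the other part. This gives
\[
I_k(T)\le\frac4{|a_k|^2}+\frac2{|a_k|}\int_\R\chi(a_k-s)\,ds\le\frac4{|a_k|^2}+\frac C{|a_k|(1+|{\rm Im}\,a_k|)} .
\]
The bound depends on neither $T$ nor $\varepsilon_k$, and it is summable by \eqref{eq:sum}. So $\sum_kI_k(T)\to0$.

Hence there are real $t_n$ with $\sum_{\zeta_k\ne\xi}\chi(a_k-t_n\varepsilon_k)\to0$. Once this sum is below $1$, it equals $\sum_{\zeta_k\ne\xi}|a_k-t_n\varepsilon_k|^{-2}$. Along $t_n$, the transforms \eqref{eq:tilt} therefore converge locally uniformly to $P_\xi(\xi\cdot\eta)$. Take $\eta=iy\xi$ with $y$ real. By L\'evy's continuity theorem, $y\mapsto P_\xi(iy)$ is the characteristic function of a real random variable $U_\xi$.

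\smallskip
\emph{Step 3: conclusion.} Take the $U_\xi$ independent. By \eqref{eq:prod}, the series $\sum_\xi U_\xi\,\xi$ converges in law to $Y$. A series of independent terms that converges in law converges almost surely.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:sharp}]
Identify $\R^2$ with the plane $\{x_1+x_2+x_3=0\}\subset\R^3$. Let $\xi_j$ be the projections of the three basis vectors onto it, so that $\xi_j\cdot\eta=\eta_j$. On this plane consider
\[
Z_\varepsilon(\eta)=e^{\eta\cdot\eta/2}\prod_{j=1}^3(1+\varepsilon\eta_j^2).
\]
This is the Laplace transform of $p_\varepsilon$ times the standard Gaussian density. Here $p_\varepsilon(x)$ is the sum of $\varepsilon^3(x_1x_2x_3)^2$ and a polynomial of degree at most $4$ whose coefficients are continuous in $\varepsilon$.

For $\varepsilon=1$ we recognise the projection of three independent variables with density $t^2e^{-t^2/2}/\sqrt{2\pi}$. Hence, with $G\sim\mathcal N(0,1/3)$,
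\[
p_1(x)=\E\Big[\prod_j(x_j+G)^2\Big]=\E\big[(G^3-\tfrac12|x|^2G+x_1x_2x_3)^2\big]\ge c\big(1+|x|^4+(x_1x_2x_3)^2\big)
\]
for some $c>0$, because $1,G,G^3$ are linearly independent. So $p_\varepsilon>0$ for some $\varepsilon>1$. Then $Z_\varepsilon$ is the transform of a random vector $Y$ with Gaussian tails, and its zero set consists of six lines.

Suppose that $Y$ has a linear structure. Centre the terms and merge the parallel ones. The transform of each term divides $Z_\varepsilon$, and it has order at most $2$ by Jensen's inequality. A term parallel to no $\xi_j$ has a transform without zeros, so it is Gaussian. The sum of all such terms is Gaussian too.

The term $U_j\xi_j$ must therefore satisfy $\E[e^{tU_j}]=(1+\varepsilon t^2)e^{\sigma_jt^2/2}$ for some real $\sigma_j$. Boundedness on the imaginary axis forces $\sigma_j>0$. The density of $U_j$ at $0$ is then a positive multiple of $1-\varepsilon/\sigma_j$, so $\sigma_j\ge\varepsilon>1$. The Gaussian remainder would have the negative definite covariance form $\sum_j(1-\sigma_j)\eta_j^2$, which is impossible. A small multiple of $Y$ has all the stated properties.
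\end{proof}

\end{document}
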